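# Rigidity of paraconvex sets in renormed superreflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every separable superreflexive Banach space of dimension at least three has an equivalent norm, uniformly convex and uniformly smooth of power type, with the following property. If the distance function to a closed connected set is locally paraconvex on a tube of constant width around the set, then each component of the complement is convex, or has a convex complement, or is a cylinder over a plane domain. These three types occur for every uniformly convex and uniformly smooth norm. For bounded sets no uniformity is needed: a bounded closed connected set which is paraconvex around each of its points is a convex set with convex holes. No compactness is assumed. In a separable Hilbert space of dimension at least three the norm can have smoothness of power type $2$ and convexity of any power type $q>2$, but not $q=2$.

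*Mathematics Subject Classification*: 49J52, 46B03, 41A65, 53C45.

*Key words and phrases*: paraconvex set, distance function, metric projection, proximal smoothness, renorming.

**1. Introduction.** In a Hilbert space, the sets whose distance function is differentiable nearby form a large class, which contains all closed convex sets and all compact $C^2$ submanifolds ([4], [6]). Their theory has been carried over to uniformly convex spaces in [2] and [3]. Ngai and Penot [12] approached it through paraconvexity of the distance function, which they related to Hölder continuity of the metric projection in suitably renormed superreflexive spaces [12, Thm. 30]. They also raised the question of how the notion depends on the choice of an equivalent norm.

Some dependence is known. G. M. Ivanov [8] determined, in terms of the moduli of the norm, which monotonicity conditions on the normal cone imply proximal smoothness and which follow from it. In finite dimensions, much of the Euclidean theory survives for $C^2$ norms of positive curvature [11]. These results do not say which shapes remain available for a general norm of power type. In the present paper we show that, after an arbitrarily small change of such a norm, only the unavoidable shapes remain. The result covers hypersurfaces of infinite-dimensional spaces and unbounded sets, and it yields a complete description of the connected proximally smooth sets (Corollary 15).

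DEFINITION 1 ([12]). Given $p\in\,]1,2]$, a function $f$ on a normed space is *$p$-paraconvex around* $\bar x$ if, for some $c>0$, all $x,y$ near $\bar x$ and all $t\in[0,1]$,
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+ct(1-t)\|x-y\|^p .$$
We omit $p$ when its value is irrelevant. A closed set $E$ is *paraconvex* if its distance function $d_E$ is paraconvex around each point of $E$.

We say that $E$ is *$r$-proximally smooth* if $d_E$ is paraconvex around each point of the tube $\{0<d_E<r\}$. For norms whose moduli are of power type, this is equivalent to the usual requirement that $d_E$ be of class $C^1$ on the tube (see Section 2).

DEFINITION 2. An open connected subset $G$ of a Banach space $X$ is *elementary* if $G$ is convex, or $X\setminus G$ is convex, or $G=G+N$ for some closed subspace $N$ of codimension two.

THEOREM 3. *Let $(X,\|\cdot\|_0)$ be a separable Banach space of dimension at least three, with modulus of smoothness of power type $p\in\,]1,2]$ and modulus of convexity of power type $q>2$. For every $\varepsilon>0$ there is a norm $\|\cdot\|$ on $X$, with the same power types and with $\|\cdot\|\le\|\cdot\|_0\le(1+\varepsilon)\|\cdot\|$, for which every nonempty closed connected set $E$ has the following properties.*

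(a) *If $E$ is $r$-proximally smooth for some $r>0$, then every component of $X\setminus E$ is elementary.*

(b) *If $E$ is bounded and paraconvex, then $E=C\setminus\bigcup_iG_i$, where $C$ is closed and convex and the $G_i$ are disjoint open convex subsets of $C$.*

Every superreflexive space has an equivalent norm with such moduli for some $p$ and $q$ [5, Ch. IV]. In a Hilbert space one can take $p=2$ and any $q>2$. We do not treat nonseparable spaces, nor unbounded sets which are paraconvex without any uniformity.

The mechanism is local. In Sections 3 and 4 we construct a convex function of two variables whose graph cannot roll on both sides of a saddle. At small scales this graph has triangular facets, and we use the fact that a triangle is determined up to homothety by the directions of its sides, as in the theory of indecomposable polytopes [15, Ch. 3]. In Section 5 we insert this function into the norm in a dense family of directions, by Asplund's averaging [1] on the dual side. As a result, the level sets of a distance function have no saddles in any open set on which it is locally paraconvex (Theorem 12). Sections 6 and 7 draw the global conclusions, and Section 8 shows that they are sharp.

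**2. Preliminaries.** We write $B(x,r)$ and $B[x,r]$ for open and closed balls. The symbol $|\cdot|$ denotes Hilbertian norms and plane Lebesgue measure. Class $C^{1,1}$ means that the derivative is locally Lipschitzian. We set
$$\Delta\varphi(x;z):=\varphi(x+z)+\varphi(x-z)-2\varphi(x).$$
A norm $\nu$ has smoothness (resp. convexity) of power type $s$ if and only if $\Delta\nu^2(x;z)\le C\nu(z)^s$ (resp. $\ge c\,\nu(z)^s$) for $x,z$ in its unit ball. Duality exchanges the two properties, with conjugate exponents [5, Ch. IV].

If $d_E$ is paraconvex around $x$, its Fréchet and Clarke subdifferentials at $x$ coincide [12, Cor. 9], so it has a Fréchet subgradient at $x$. This is the only consequence of paraconvexity that we need. The next lemma is essentially known ([2], [3]); the ascent argument goes back to Vlasov [16].

LEMMA 4. *Let $X$ be uniformly convex and uniformly smooth, let $E\ne\emptyset$ be closed, and suppose $d:=d_E$ has a Fréchet subgradient at each point of an open set $U\subset X\setminus E$. Then $d$ is of class $C^1$ on $U$. There is a continuous unit vector field $v$ on $U$ such that $d'(x)$ is the norming functional of $v(x)$ and $x-d(x)v(x)$ is the unique point of $E$ nearest to $x$. If $B[x,r]\subset U$, then $d(x+rv(x))=d(x)+r$ and*
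$$r-\|rv(x)-z\|\le d(x+z)-d(x)\le\|rv(x)+z\|-r\qquad(z\in X).\tag{1}$$

*Proof.* Fréchet subgradients of $d$ outside $E$ have norm one [12, Lemma 6]. Hence, given $\theta\in\,]0,1[$ and $y\in U$, there are points $y'$ arbitrarily close to $y$ with $d(y')>d(y)+\theta\|y'-y\|$. Ekeland's principle gives $y\in B[x,r]$ with $d(y)\ge d(x)+\theta\|y-x\|$ for which no such $y'$ lies in $B[x,r]$. Thus $\|y-x\|=r$, and so $\sup_{B[x,r]}d=d(x)+r$.

Take $y_n\in B[x,r]$ with $d(y_n)\to d(x)+r$ and $e_m\in E$ with $\|x-e_m\|\to d(x)$. Since $\|y_n-e_m\|\ge d(y_n)$, uniform convexity shows that $(y_n-x)/r$ and $(x-e_m)/d(x)$ converge to the same unit vector $v(x)$. Then $d(x\pm rv(x))=d(x)\pm r$, which gives (1). By (1), $d$ is locally uniformly differentiable with the stated derivative. Hence $d'$ and $v$ are continuous. ∎

With smoothness of power type $p$, relation (1) shows that $d'$ is locally $(p-1)$-Hölderian, so $d$ is locally $p$-paraconvex on $U$ [12, Cor. 10]. This justifies our use of the term "proximally smooth".

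We shall use one result from surface theory.

THEOREM 5 (Pogorelov [13, Ch. IX, §§4–5]). *Let $\Sigma$ be a connected $C^{1,1}$ surface without boundary which is a closed subset of $\mathbb R^3$ and has nonnegative Gauss curvature almost everywhere. Then $\Sigma$ is the boundary of a convex set or a union of parallel lines.*

Pogorelov's theorems concern the larger class of complete $C^1$ surfaces of bounded extrinsic curvature without negative curvature. The $C^{1,1}$ case falls under them by the area formula for the Gauss map.

We also recall four topological facts about a normed space $X$.

- (T1) A closed, connected, locally convex set is convex (Tietze, Klee [10]).
- (T2) If $X$ is the union of two connected sets, both open or both closed, their intersection is connected.
- (T3) If $E$ is closed and connected and $G$ is a component of $X\setminus E$, then $X\setminus G$ is connected.
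- (T4) The preimage of an open connected set under a bounded linear operator with dense range is connected (move the vertices of a polygonal line).

**3. A convex function with polyhedral tangents.** Let $n_1,n_2,n_3\in\mathbb R^2$ have length $1/10$ and sum $0$. Put $P:=\mathbb Z^2+\{0,n_1,n_2,n_3\}$ and
$$\Lambda(w):=\max_{g\in P}\Big(\langle g,w\rangle-\frac{|g|^2}2\Big)=\frac{|w|^2}{2}-\frac{\operatorname{dist}(w,P)^2}{2}.$$
This function is convex and is affine on each Voronoi cell of $P$, and $\Lambda-|\cdot|^2/2$ is $\mathbb Z^2$-periodic. The closed cell of $0$ is a triangle contained in $B[0,1/10]$. The only other cells it meets are those of $n_1,n_2,n_3$.

DEFINITION 6. For a continuous function $\varphi$ on an open set $O\subset\mathbb R^2$ and an integer $k\ge1$, let $\mathcal P_k(\varphi)$ be the set of $w\in O$ for which there exist $s\in\,]0,1/k[$, $a>0$, $b\in[0,1]^2$ and an affine function $\alpha$ such that $B[w,ks]\subset O$ and
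$$|a^{-1}\varphi(w+sz)-\alpha(z)-\Lambda(z+b)|<1/k\qquad(|z|\le k).$$

A compact subset of $\mathcal P_k(\varphi)$ remains in $\mathcal P_k(\tilde\varphi)$ whenever $\tilde\varphi-\varphi$ is uniformly close enough to an affine function.

LEMMA 7. *Let $Q$ be a positive definite quadratic form, restricted to $I:=\,]0,1[^2$, and let $k\geq1$. There exist $\psi\in C_c^\infty(I)$ with $D^2(Q+\psi)>0$ and a compact set $M\subset\mathcal P_k(Q+\psi)$ with $|M|>1-2^{-k}$.*

*Proof.* If $\theta$ is smooth and bounded together with its derivatives, and $\chi$ is a cutoff function with values in $[0,1]$, then the Hessian of $Q+s^2\chi\,\theta(\cdot/s)$ is
$$(1-\chi)D^2Q+\chi\,\big(D^2Q+D^2\theta(\cdot/s)\big)+O(s).\tag{2}$$
It is positive definite for small $s$ if $D^2Q+D^2\theta$ is uniformly positive definite. We use this twice.

Let $\lambda\le\lambda'$ be the eigenvalues of $D^2Q$, and let $e$ be a unit eigenvector for $\lambda'$. First take $\theta(w)=\theta_1(\langle w,e\rangle)$, where $\theta_1$ is periodic and $\theta_1''\ge\lambda-\lambda'$, with equality on most of the period. If $\chi=1$ on most of $I$ and $s$ is small, the new Hessian equals $\lambda\,\mathrm{Id}$ on an open set $O$ with $|O|>1-2^{-k}$.

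Next choose a compact $M\subset O$ with $|M|>1-2^{-k}$, and $\chi\in C_c^\infty(O)$ equal to $1$ near $M$. Let $\theta$ be $\lambda(1-\delta)$ times a mollification of $\Lambda-|\cdot|^2/2$. Then $\lambda\,\mathrm{Id}+D^2\theta\ge\lambda\delta\,\mathrm{Id}$. For small $\delta>0$ and a fine mollification, $\sup\big||\cdot|^2/2+\theta/\lambda-\Lambda\big|<1/k$. Add $s^2\chi\,\theta(\cdot/s)$ with $s$ small. Then each $w\in M$ satisfies Definition 6 with $a=\lambda s^2$ and $b\equiv w/s$ modulo $\mathbb Z^2$. ∎

PROPOSITION 8. *For every $q>2$ there is a convex $C^1$ function $\ell$ on $\mathbb R^2$ such that*

(i) *$|\ell(w)-|w|^2/2|\le1/4$ and $|\nabla\ell(w)-w|\le1/4$ for all $w$;*

(ii) *$\Delta\ell(w;z)\ge|z|^q/2$ for all $w$ and $|z|\le1$;*

(iii) *almost every $w$ belongs to $\mathcal P_k(\ell)$ for all large $k$.*

*Proof.* Let $\mathcal S$ be the class of smooth $\varphi$ with $D^2\varphi>0$ such that $\varphi-|\cdot|^2/2$ is $\mathbb Z^2$-periodic. Fix $\varphi\in\mathcal S$ and $k$. The pair $(\psi,M)$ of Lemma 7 also works for every function on $I$ whose Hessian is uniformly close to $D^2Q$, with a uniform positive lower bound for the resulting Hessian. By compactness, finitely many such neighborhoods of matrices cover the range of $D^2\varphi$.

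Divide $[0,1]^2$ into squares $w_i+m^{-1}I$. For large $m$, each function $z\mapsto m^2\varphi(w_i+z/m)$ admits one of these finitely many pairs, say $(\psi_i,M_i)$. Add $m^{-2}\psi_i(m(w-w_i))$ on the $i$th square and extend periodically. We obtain $\varphi_m\in\mathcal S$ with the following properties:

- $\varphi_m-\varphi\to0$ in the $C^1$ norm;
- $D^2\varphi_m\ge\kappa\,\mathrm{Id}$ with $\kappa>0$ independent of $m$;
- $\mathcal P_k(\varphi_m)\cap[0,1]^2$ contains a compact set of measure greater than $1-2^{-k}$.

Suppose $\Delta\varphi(w;z)\ge c|z|^q$ for $|z|\le1$, and let $c'<c$. Then $\Delta\varphi_m(w;z)\ge c'|z|^q$ for $|z|\le1$ and large $m$. Indeed, when $c'|z|^{q-2}\le\kappa$ this follows from the bound on the Hessian, and for the remaining $z$ it follows from uniform convergence.

Starting from $|w|^2/2$, perform this operation for $k=1,2,\dots$. Keep the constants $c$ above $1/2$. Choose the increments so small in $C^1$ that the limit $\ell$ satisfies (i) and that the compact set from step $k$ lies in $\mathcal P_k(\ell)$. The Borel–Cantelli lemma gives (iii). ∎

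We fix such a function $\ell$. By (i) and (ii), $\nabla\ell$ is a homeomorphism of $\mathbb R^2$ of degree one.

**4. Functions touched from both sides.** The next theorem is the key step. Its hypothesis says that the graph of $u$ is touched at each point from above by a translate of the graph of $\ell$, and from below by the centrally reflected graph.

THEOREM 9. *Let $u$ be of class $C^1$ on an open set $O\subset\mathbb R^2$, and put $W:=(\nabla\ell)^{-1}\circ\nabla u$. Suppose there is $\delta>0$ such that*
$$\ell(w)-\ell(w-z)\le u(y+z)-u(y)\le\ell(w+z)-\ell(w),\qquad w=W(y),\tag{3}$$
*whenever $y,y+z\in O$ and $|z|<\delta$. Then $\deg(\nabla u,D,\eta)\ge0$ for every open disc $D$ with $\overline D\subset O$ and every $\eta\notin\nabla u(\partial D)$.*

*Proof.* The degree is locally constant, so it suffices to show that $\deg(W,D,w_0)\ge0$ for almost every $w_0\notin W(\partial D)$.

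Let $\mu$ be the image under $W$ of Lebesgue measure on $D$. For a closed disc $D'\subset D$ with rational center and radius, let $J(D')$ be the set of points having at least two preimages in $D'$; it is an $F_\sigma$ set. Almost every $w_0$ has the following three properties:

- $w_0\in\mathcal P_k(\ell)$ for all large $k$;
- for some $\theta<\infty$, the total variation of $\mu-\theta\,dw$ on $B(w_0,s)$ is $o(s^2)$;
- each set $J(D')$ not containing $w_0$ has density zero at $w_0$.

Fix such a point $w_0\notin W(\partial D)$, and let $s_k,a_k$ be given by Definition 6. For $y_0\in D$ with $W(y_0)=w_0$, put
$$\ell_k(z):=\frac{\ell(w_0+s_kz)-\ell(w_0)-s_k\langle\nabla\ell(w_0),z\rangle}{a_k},$$
$$u_k(y):=\frac{u(y_0+s_ky)-u(y_0)-s_k\langle\nabla\ell(w_0),y\rangle}{a_k},\qquad W_k(y):=\frac{W(y_0+s_ky)-w_0}{s_k}.$$
On any bounded set, $(\ell_k,u_k,W_k)$ satisfies (3) for large $k$. Along a subsequence, the nonnegative convex functions $\ell_k$ converge locally uniformly to a function $L$ which differs from a translate of $\Lambda$ by an affine function. In particular, $L(z)=|z|^2/2+O(1+|z|)$.

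Denote the cells of $L$ by $C_i$ and the corresponding gradients by $g_i$. Number them so that $g_j-g_0=n_j$ for $j=1,2,3$ and
$$C_0=\{w:\langle n_j,w\rangle\le\beta_j,\ j=1,2,3\}$$
meets no cells other than $C_1,C_2,C_3$. Note that $g_i\in\partial L(w)$ if and only if $w\in C_i$.

*Step 1: a local bound.* For every $R$ there is $R'>R$, depending only on $R$ and $L$, such that, for $y'$ in a given bounded set and $k$ large,
$$|W_k(y')|\le R\ \Rightarrow\ |W_k|<R'\ \text{ on }B[y',1].\tag{4}$$
Otherwise, by continuity, some $y\in B[y',1]$ has $|W_k(y)|=R'$. Put $w=W_k(y)$ and $w'=W_k(y')$. Using (3) once at $y$ and twice at $y'$, we get
$$\ell_k(w)-\ell_k(w/2)\le u_k(y+w/2)-u_k(y)\le\ell_k(w'+y-y'+w/2)+\ell_k(w'-y+y').$$
For large $k$ this gives $3R'^2/8\le R'^2/8+c_R(1+R')$, which fails if $R'$ is large.

Apply (4) with $y'=0$ and $R=1$. For every preimage $y_0$ of $w_0$, the map $W$ sends $B(y_0,s_k)$ into $B(w_0,R's_k)$ for large $k$. Hence $w_0$ has at most $\theta R'^2$ preimages in $D$. It remains to prove that if the local index $\iota$ of $W$ at such a point $y_0$ is nonzero, then $\iota=1$.

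Restrict $u$ to a rational disc $D'$ containing $y_0$ in its interior and no other preimage of $w_0$. For Borel sets $Z_k$ contained in a fixed disc,
$$|W_k^{-1}(Z_k)|\le\theta|Z_k|+o(1).\tag{5}$$
Moreover, the set $J_k$ of points with more than one preimage under $W_k$ satisfies
$$|J_k\cap B(0,R)|\to0\quad\text{for every }R.\tag{6}$$

*Step 2: passage to the limit.* Iterating (4), we see that the $W_k$ are locally uniformly bounded, and so are the gradients $\nabla u_k=\nabla\ell_k\circ W_k$. Along a further subsequence, $u_k\to u_\infty$ locally uniformly, and the graphs of $W_k$ converge in the sense of Kuratowski to the graph of a multimap $\Gamma$ with nonempty values. Relation (3) holds for $L$ and $u_\infty$ with every $z$ and every $w\in\Gamma(y)$. If $Z$ is compact, $W_k(Z)$ eventually lies in any given neighborhood of $\Gamma(Z)$.

By (4) and (5), a $3$-separated subset of $\Gamma^{-1}(B[0,R])$ has at most $\theta R'^2$ points. Thus $\Gamma^{-1}(B[0,R])\subset B(0,R_1)$ for some $R_1$. Since $0$ is the only zero of $W_k$, for large $k$ we have
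$$\deg(W_k,B(0,R_1),w)=\iota\ne0\qquad(|w|\le R).\tag{7}$$
In particular, $\Gamma$ is onto.

Let $F_i$ be the open set of points near which $u_\infty$ is affine with gradient $g_i$. From (3) we obtain
$$\Gamma^{-1}(\operatorname{int}C_i)\subset F_i,\qquad\Gamma(F_i)\subset C_i .\tag{8}$$
Hence each $F_i$ is nonempty and bounded. A compact set missing all the $F_i$ is sent by $\Gamma$ into the edges of the cells, so it has measure zero by (5). Thus $\bigcup_iF_i$ is dense.

*Step 3: on $F_i$, the function $u_\infty$ equals a single affine function $\alpha_i$.* Otherwise $F_i$ is the union of two disjoint nonempty open sets $O_1,O_2$. Choose closed discs $D_j\subset O_j$. Then choose an open convex set $\Omega$ with $\overline\Omega\subset\operatorname{int}C_i$ and $\theta|C_i\setminus\Omega|<\min_j|D_j|$. By (5) and (8),
$$\liminf_k|D_j\cap W_k^{-1}(\Omega)|>0\qquad(j=1,2).\tag{9}$$
Take $R$ with $C_i\subset B[0,R]$. For large $k$, all preimages of $\overline\Omega$ in $B[0,R_1]$ lie in $O_1\cup O_2$. By (7), $W_k$ has nonzero degree over $\Omega$ on one of these two sets, say $O_j$, so $W_k(O_j)\supset\Omega$. Then $W_k$ sends $D_{3-j}\cap W_k^{-1}(\Omega)$ into $J_k\cap\Omega$. In view of (5) and (6), this contradicts (9).

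*Step 4: $F_0$ is a triangle.* Work in an open disc containing $\overline{F_0}$. There $u_\infty$ is a continuous selection of finitely many $\alpha_i$. Hence it equals a single $\alpha_i$ on each region cut out by the lines $\{\alpha_i=\alpha_{i'}\}$. Let $Z$ be the finite set of crossing points of distinct lines.

Near a point $y\in\partial F_0\setminus Z$, we have $u_\infty=\max(\alpha_0,\alpha_j)$ or $u_\infty=\min(\alpha_0,\alpha_j)$ for some $j\ne0$. Take $w\in\Gamma(y)$. The right inequality of (3) in the first case, and the left one in the second, gives $g_0,g_j\in\partial L(w)$. Thus $C_j$ meets $C_0$, and $j\in\{1,2,3\}$.

So, apart from $Z$, the boundary of $F_0$ lies in the three lines $\{\alpha_j=\alpha_0\}$, $j=1,2,3$. Each region cut out by these three lines which meets $F_0$ is therefore contained in $F_0$. As $F_0$ is bounded and nonempty, it is the open triangle they bound.

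Since $n_1+n_2+n_3=0$, the three functions $\alpha_j-\alpha_0$ have the same sign on $F_0$. Replacing $u_k(y)$ and $W_k(y)$ by $-u_k(-y)$ and $W_k(-y)$ reverses this sign. It preserves (3), and it preserves $\iota$ because we are in the plane. We may thus assume that
$$F_0=\{y:\langle n_j,y\rangle<\gamma_j,\ j=1,2,3\},$$
and that $u_\infty>\alpha_0$ just outside each point of $\partial F_0\setminus Z$.

*Step 5: the index.* Let $y\in F_0$ and $w\in\Gamma(y)\subset C_0$. By (3), $u_\infty\le\alpha_0$ on the triangle $y-w+C_0$, which contains $y$. Its interior therefore misses $\partial F_0\setminus Z$, so the triangle is contained in $\overline{F_0}$. This means that
$$\beta_j-\langle n_j,w\rangle\le\gamma_j-\langle n_j,y\rangle\qquad(j=1,2,3).\tag{10}$$
Fix $w_*\in\operatorname{int}C_0$ and $0<\sigma<\min_j(\beta_j-\langle n_j,w_*\rangle)$. Let $F'$ be the triangle $\{y:\langle n_j,y\rangle<\gamma_j-\sigma,\ j=1,2,3\}$. By (8) and (10), $\Gamma^{-1}(w_*)\subset F'$. By (10) again, for large $k$ we have $\langle n_j,W_k-w_*\rangle>0$ on the $j$th side of $F'$. So the field $W_k-w_*$ points outward on $\partial F'$, and (7) gives $\iota=\deg(W_k,F',w_*)=1$. ∎

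**5. The renorming.** Consider the symmetric convex body
$$K:=\{(w,s)\in\mathbb R^2\times\mathbb R:\ \ell(-w)-1\le s\le1-\ell(w)\}.$$
It contains $(w,1-\ell(w))$ for $|w|\le1$.

Let $(\bar w,\bar s)$ be the midpoint of two points $(w,s),(w',s')$ of $K$ at distance $t$. The gap $1-\ell(\bar w)-\bar s$ is at least $c|w-w'|^q$, and also at least $|s-s'|/2-C|w-w'|$. Hence it is at least $c't^q$, and the same holds for the lower gap. So $K$ has convexity of power type $q$. Its support function $h_K$ therefore has smoothness of the conjugate power type $q'$.

Let $X$ be as in Theorem 3. Choose a separable Hilbert space $H$ and an injective bounded operator $T:H\to X$ with dense range. Choose also a dense sequence $(A_j)$ in the space of linear maps $\mathbb R^3\to H$. For $\xi\in X^*$ and numbers $\varepsilon_j>0$, put
$$h(\xi)^2:=\|\xi\|_0^2+|T^*\xi|^2+\sum_j\varepsilon_j^2\,h_K(A_j^*T^*\xi)^2.\tag{11}$$

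PROPOSITION 10. *If $T$ and the $\varepsilon_j$ are small enough, then $h$ is dual to a norm $\|\cdot\|$ on $X$ which has smoothness of power type $p$ and convexity of power type $q$, and satisfies $\|\cdot\|\le\|\cdot\|_0\le(1+\varepsilon)\|\cdot\|$.*

*Proof.* On the unit ball, each term of (11) has second difference at most a constant times $\|\eta\|_0^{q'}$, where $\eta$ is the increment. We make these constants summable and arrange that $h\le(1+\varepsilon)\|\cdot\|_0$. Since all terms are convex, $\Delta h^2\ge\Delta\|\cdot\|_0^2\ge c\|\eta\|_0^{p'}$. We conclude by reflexivity and duality. ∎

From now on $X$ carries this norm. In the rest of this section, $E$, $U$ and $d$ are as in Lemma 4. We put $f:=d\circ T$ and $U_H:=T^{-1}(U)$. The operator $T$ only serves to gain regularity; if $X$ is a Hilbert space, it can be a multiple of the identity.

LEMMA 11. *On $U_H$, the function $f$ is of class $C^{1,1}$ and has no critical point.*

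*Proof.* Let $v$ be a unit vector with norming functional $\xi$. The function $h^2-|T^*\cdot|^2$ is convex and the derivative of $h^2/2$ at $\xi$ is $v$. Hence
$$\tfrac12h(\eta)^2\ge\tfrac12+\langle\eta-\xi,v\rangle+\tfrac12|T^*(\eta-\xi)|^2\qquad(\eta\in X^*).$$
Taking conjugates, we get
$$\|v+Tz\|\le\tfrac12+\tfrac12\|v+Tz\|^2\le1+\langle\xi,Tz\rangle+\tfrac12|z|^2 .$$
By (1), the first order Taylor remainder of $f$ is locally uniformly $O(|z|^2)$, so $f'$ is locally Lipschitzian. It does not vanish, because $T^*$ is injective. ∎

THEOREM 12. *Let $y\in U_H$, and let $A:\mathbb R^3\to H$ be linear with $f'(y)A\ne0$. Then the level surface of $f(y+A\,\cdot)$ through $0$ has nonnegative Gauss curvature at $0$, whenever this curvature exists.*

*Proof.* The sign of the curvature is an affine invariant. So we may assume that $f'(y)A$ is a positive multiple of the third coordinate. Near $0$ the surface is then the graph of a function $-u$ with $\nabla u(0)=0$. Along a subsequence, $A_j\to A$. The corresponding surfaces are graphs of functions $-u_j$ on a fixed disc, with $|\nabla u_j|<1/4$ and $u_j\to u$ in $C^1$.

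Fix $j$. Let $x\in U$ correspond to the point of the $j$th graph above $\zeta$, and put $\xi:=d'(x)$. Write $h^2=h_j^2+g^2$, where $h_j$ is the support function of $K_j:=\varepsilon_jTA_jK$ and $g$ is the support function of a weakly compact convex set $B'$.

With $a:=h_j(\xi)>0$ and $b:=g(\xi)$, we have $ah_j+bg\le h$, with equality at $\xi$. So $aK_j+bB'$ lies in the unit ball, and $\xi$ attains the value $1$ on it. By strict convexity this happens at $v(x)$. Therefore
$$\|v(x)+a\varepsilon_jTA_j(k'-k)\|\le1\qquad(k'\in K),$$
where $k$ maximizes $\xi TA_j$ on $K$. Since $\xi TA_j$ is a positive multiple of $(\nabla u_j(\zeta),1)$, we have $k=(w,1-\ell(w))$ with $\nabla\ell(w)=\nabla u_j(\zeta)$ and $|w|<1/2$.

By (1), for $0<\rho\le ra\varepsilon_j$,
$$d\big(x+\rho TA_j(k'-k)\big)\le d(x)\le d\big(x-\rho TA_j(k'-k)\big).$$
On a smaller disc, independent of $j$, one value $\rho=\rho_j$ serves for all $\zeta$. Take $k'=(w+z,1-\ell(w+z))$ with $z$ small. Since $f(y+A_j\,\cdot)$ increases in the third variable, the last inequalities become
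$$u_j(\zeta+\rho z)-u_j(\zeta)\le\rho\,\big(\ell(w+z)-\ell(w)\big),\qquad u_j(\zeta-\rho z)-u_j(\zeta)\ge\rho\,\big(\ell(w)-\ell(w+z)\big).$$
Thus $\rho^{-1}u_j(\rho\,\cdot)$ satisfies (3).

If $\det D^2u(0)<0$, then $\nabla u$ has degree $-1$ over $0$ on a small disc, and so does $\nabla u_j$ for large $j$. This contradicts Theorem 9. ∎

We shall use Theorem 12 in the following form as well, obtained by restricting to planes.

(S) *Write a level set of $f$ in $U_H$ locally as the graph of a function on a closed hyperplane. The restriction of this function to any finite-dimensional affine subspace has a positive or negative semidefinite Hessian wherever the Hessian exists.*

Sard's theorem does not apply to $C^{1,1}$ functions of three variables, so we need a substitute.

LEMMA 13. *Let $y\in U_H$ and $t:=f(y)$. Let $\mathcal A$ be an open set of linear maps $\mathbb R^3\to H$ such that $y+As\in U_H$ whenever $A\in\mathcal A$ and $f(y+As)=t$. Then $t$ is a regular value of $f(y+A\,\cdot)$ for a dense set of $A\in\mathcal A$.*

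*Proof.* Absence of critical points of level $t$ in a given compact subset of $\mathbb R^3$ is an open condition on $A$. At $s=0$ it is also a dense condition. By compactness and Baire's theorem, it suffices to prove density locally: for $A$ near a given $A_1\in\mathcal A$, and $s$ in a small closed ball around a given $s_1\ne0$ with $f(y+A_1s_1)=t$.

Choose $n\in H$ with $f'(y+A_1s_1)n\ne0$. The equation $f(y+As+g(s)n)=t$ defines a $C^{1,1}$ function $g$ on that ball. For small $\lambda\in\mathbb R^3$, the map $s\mapsto As+\langle\lambda,s\rangle n$ produces a critical point of level $t$ at $s$ only if $g(s)=\langle\lambda,s\rangle$ and $\nabla g(s)=\lambda$.

In that case $\lambda\in\nabla g(Z)$, where $Z$ is the zero set of the Lipschitzian function $g(s)-\langle\nabla g(s),s\rangle$. The gradient $-D^2g(s)s$ of this function vanishes almost everywhere on $Z$, hence so does $\det D^2g$. By the area formula, $\nabla g(Z)$ is a null set. ∎

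**6. Proximally smooth sets.** The next proposition is a $C^{1,1}$, dimension-free counterpart of theorems of Hartman–Nirenberg [7] and Sacksteder [14]. Smooth hypersurfaces of Hilbert space were studied by Jonker [9].

PROPOSITION 14. *Suppose $\{f=t\}\subset U_H$, and let $S$ be a component of $\{f=t\}$ which is the common boundary of the two components of $H\setminus S$. Then one of these two components has convex closure, or $S=S+N$ for a closed subspace $N$ of codimension two.*

*Proof.* Call a compact arc $\gamma\subset S$ *inflected* if it lies in an affine plane transversal to $S$ along $\gamma$ and its tangent angle is not monotone. The boundary of a convex set contains no such arc.

*Case 1: there is an inflected arc $\gamma$*, lying in a plane $y+\Pi$ with $y\in\gamma$. Put $N:=\bigcap_{x\in\gamma}\ker f'(x)$. Since $\gamma$ is not straight, $N\cap\Pi=\{0\}$.

Let $e\in H\setminus\Pi$. By Lemma 13, the flat $y+\Pi+\mathbb Re$ is a limit of three-dimensional flats which are everywhere transversal to $S$. By the implicit function theorem, they contain inflected arcs $\gamma_k\to\gamma$. By Theorems 12 and 5, the component of the section which contains $\gamma_k$ is a union of parallel lines.

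In the limit, $\gamma+\mathbb Rw\subset S$ for a unit vector $w\in\Pi+\mathbb Re$, and necessarily $w\in N$. Since $e$ is arbitrary, $H=\Pi\oplus N$ and $\gamma+N\subset S$.

Let $\tilde\gamma$ be the component containing $\gamma$ of the set of points where $y+\Pi$ meets $S$ transversally. Every compact arc of $\tilde\gamma$ containing $\gamma$ is inflected and yields the same $N$. Hence $\tilde\gamma+N\subset S$, and $f'$ vanishes on $N$ along the closure of $\tilde\gamma$. So $y+\Pi$ is transversal along this closure, and $\tilde\gamma$ is closed. Thus $\tilde\gamma+N$ is open and closed in $S$, and equals $S$.

*Case 2: there is no inflected arc.* Near a point, write $S$ as the graph of a function $u$ on a ball of the tangent hyperplane, using the orientation given by $f'$. Then $u$ is convex or concave on each segment.

We claim that $u$ is convex or concave on the whole ball. Otherwise some finite-dimensional restriction is neither. By (S), its Hessian is nonzero and positive semidefinite on a set $Y_+$ of positive measure, and nonzero and negative semidefinite on another such set $Y_-$. For almost every $(y_+,y_-)\in Y_+\times Y_-$, the vector $y_+-y_-$ lies in the kernel of neither Hessian. Then $u$ is neither convex nor concave on the line through these points, a contradiction.

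Let $S_+$ (resp. $S_-$) be the set of points in no neighborhood of which $u$ is concave (resp. convex). These sets are closed and disjoint. If one of them is empty, we conclude by (T1).

Otherwise there is a path in $S$ from some $x_+\in S_+$ to some $x_-\in S_-$ whose other points lie in one component $F$ of $S\setminus(S_+\cup S_-)$. This component is an open subset of a hyperplane. Near a point of $\overline F$, the function $u$ has constant sign and a convex zero set, whose interior coincides there with $F$. By (T1), $\overline F$ is convex. Its relative interior is $F$, and its relative boundary lies in $S_+\cup S_-$.

The segment $[x_-,x_+]$ is connected, so it is not contained in $S_+\cup S_-$. Hence it meets $F$, and the line carrying it leaves $\overline F$ at $x_+$ and at $x_-$. Just beyond $x_+$ we have $u>0$, and just beyond $x_-$ we have $u<0$. The normal section along this line therefore contains an inflected arc, a contradiction. ∎

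*Proof of Theorem 3(a).* Take $U:=\{0<d<r\}$. By Lemma 4, $v$ is constant on the segments from points of $U$ to their nearest points, and these segments can be prolonged as long as they stay in $U$. Hence
$$d(x+sv(x))=d(x)+s\qquad(x\in U,\ -d(x)\le s\le r-d(x)).\tag{12}$$

Let $G$ be a component of $X\setminus E$, and fix $0<t<t'<r$. Put
$$G_t:=G\cap\{d>t\},\qquad S_t:=G\cap\{d=t\},\qquad\Omega:=(X\setminus G)\cup\{d<t\}.$$
By (12), $G=G_t+B(0,t)$, and $S_t$ is the common boundary of the open sets $G_t$ and $\Omega$.

The set $\Omega$ is connected by (T3). The continuous map $x\mapsto x+(t'-d(x))_+v(x)$ sends $G$ into $G_t$, and each point of $G_t$ is joined to its image by a segment in $G_t$. So $G_t$ is connected too. By (T4) and (T2), $S:=T^{-1}(S_t)$ satisfies the assumptions of Proposition 14.

If $T^{-1}(G_t)$ has convex closure, so does $G_t$, and $G=\overline{G_t}+B(0,t)$ is convex. If $T^{-1}(\Omega)$ has convex closure, then $X\setminus G_t$ is convex, and so is $X\setminus G=\{x:B(x,t)\subset X\setminus G_t\}$.

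In the remaining case, $f'$ takes its values on $S$ in a two-dimensional space. Now $T^*$ is injective and $T(S)$ is dense in $S_t$. So there is a closed subspace $N\subset X$ of codimension two on which $d'(x)$ vanishes for all $x\in S_t$, hence, by (12), for all $x\in G\cap U$. Thus $d$ is constant on every line parallel to $N$ which meets $G\cap U$. A line cannot leave $G$ without meeting $G\cap U$, so $G+N=G$. ∎

**7. Bounded paraconvex sets.** When $E$ is merely paraconvex, the region where $d$ is regular may contain no complete level set, and Proposition 14 is not available. We use instead sections in directions close to a fixed one.

*Proof of Theorem 3(b).* Let $O\supset E$ be an open set on which $d$ is locally paraconvex, and put $U:=O\setminus E$. We give the linear maps $\mathbb R^3\to H$ the norm $\max_i|Ae_i|$, where $(e_i)$ is the canonical basis. Fix an injective $A_0$ and set
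$$V_0:=\{x\in X:\ x+TA_0s\in O\text{ whenever }d(x+TA_0s)\le d(x)\}.$$
Then $E\subset V_0\subset O$. Since $E$ is bounded, the relevant $s$ range over a compact set. So for each $x\in V_0$ there is $\delta>0$ such that
$$d(x'+TAs)\le d(x')\ \Rightarrow\ x'+TAs\in O\qquad(\|x'-x\|<\delta,\ \|A-A_0\|<\delta),\tag{13}$$
and all such $s$ lie in a fixed bounded set. In particular, $V_0$ is open. Let $V$ be its component containing $E$, and put $V_H:=T^{-1}(V\setminus E)$.

*Step 1: a locally constant sign.* Let $y\in V_H$ and $\|A-A_0\|<\delta$, with $\delta$ given by (13) for $x=Ty$. Call $(y,A)$ *regular* if $f(y)$ is a regular value of $f(y+A\,\cdot)$. This is an open condition. For fixed $y$ it is a dense condition on $A$, by Lemma 13.

For a regular pair, the level surface is compact. By Theorems 12 and 5, its component through $0$ bounds a convex body. Put $\tau(y,A):=1$ if $f(y+A\,\cdot)<f(y)$ just inside this body, and $\tau(y,A):=-1$ otherwise. This sign is locally constant on the set of regular pairs.

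It does not depend on $A$. To see this, consider the open dense set $\mathcal G$ of those $A$ for which $(y,A)$ is regular and $f'(y)Ae_i\ne0$ for all $i$. Suppose $A,A'\in\mathcal G$ differ on one basis vector only. The coordinate plane on which they agree meets the interiors of both convex bodies. Both sections are bounded by the same curve, namely the component of $0$ in the trace of the level set on that plane. Hence the signs agree.

For arbitrary $A,A'\in\mathcal G$, pass from $A$ to $A'$ by changing one basis vector at a time. After a small perturbation of $A$ and $A'$, the two intermediate maps also lie in $\mathcal G$. We thus obtain a locally constant function $\tau:V_H\to\{-1,1\}$.

*Step 2: local convexity.* We claim that $\{f\le f(y)\}$ is convex near $y$ if $\tau(y)=1$, and that $\{f\ge f(y)\}$ is convex near $y$ if $\tau(y)=-1$. We treat the first case; the second is symmetric.

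Take a regular pair $(y,A)$. Choose $n$ and $z_0\ne0$ in the range of $A$, with $f'(y)n>0$ and $z_0\in Z:=\ker f'(y)$. Near $y$ the level set consists of the points $y_z:=y+z-u(z)n$, $z\in Z$.

For $z$ near $0$ and $z_1\in Z$ near $z_0$, there is $A'$ near $A$ whose range contains $n$ and $z_1$. The pair $(y_z,A')$ is regular and has sign $1$. So $u$ is convex near $z$ on the line $z+\mathbb Rz_1$. Hence, on any finite-dimensional subspace of $Z$ containing $z_0$, the Hessian of $u$ is nonnegative on an open set of directions wherever it exists near $0$. By (S), it is positive semidefinite. The neighborhood of $0$ does not depend on the subspace, so $u$ is convex near $0$, as claimed.

A segment in a convex set which touches the boundary at one of its inner points lies in the boundary. We therefore have the following principle.

(M) *If the restriction of $f$ to a segment has a local maximum (resp. minimum) at an inner point $y\in V_H$ with $\tau(y)=1$ (resp. $-1$), then this restriction is constant near $y$.*

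*Step 3: conclusion.* Let $G$ be a component of $X\setminus E$. The sets $G$ and $V\cup(X\setminus G)$ are open and connected, and they cover $X$. By (T2), $G\cap V$ is connected. By (T4), $\tau$ is constant on its preimage.

Suppose this constant is $1$. Let $d_1$ equal $d$ on $G$ and $0$ elsewhere, and let $B\subset V$ be a ball centered at a point of $\partial G$. By (M), on a segment of $B$ with ends in $T(H)$, the function $d_1$ attains its maximum at an end. By density the same holds for every segment of $B$. Hence $B\setminus G$ is convex, and $X\setminus G$ is convex by (T1) and (T3).

Suppose the constant is $-1$. Since $G$ is polygonally connected, its convexity will follow if $[c,a]\cup[c,b]\subset G$ implies $[a,b]\subset G$. Put $I_\lambda:=[c+\lambda(a-c),c+\lambda(b-c)]$, and assume that $I_\lambda$ meets $E$ for a least $\lambda_0\in\,]0,1]$.

As $\lambda\uparrow\lambda_0$, the minimum of $d$ on $I_\lambda$ tends to $0$, while the values at the ends stay away from $0$. So for $\lambda$ close to $\lambda_0$, all minimizers are inner points and lie in $G\cap V$. This persists when the ends are moved slightly into $T(H)$, which contradicts (M).

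Thus each component of $X\setminus E$ is convex or has a convex complement. The unique unbounded component is not convex; let $C$ be its complement. A bounded component cannot have a convex complement, so it is convex. ∎

**8. Consequences and counter-examples.** We first turn Theorem 3(a) into a characterization.

COROLLARY 15. *Let $X$ carry the norm of Theorem 3, and let $r>0$. A nonempty closed connected set $E$ is $r$-proximally smooth if and only if each component $G$ of $X\setminus E$ has one of the following forms:*

(i) *$G=X\setminus C$, with $C$ closed and convex;*

(ii) *$G=C+B(0,r)$, with $C$ closed and convex;*

(iii) *$G=X\setminus\pi^{-1}(E')$, where $\pi$ is the quotient map onto a two-dimensional quotient of $X$ and $E'$ is $r$-proximally smooth for the quotient norm.*

*Proof.* On $G$ we have $d_E=d_{X\setminus G}$. Suppose $E$ is $r$-proximally smooth, so that $G$ is elementary. If $G$ is convex, then $d_E$ is concave on $G$, and (12) gives (ii) with $C:=G\cap\{d_E\ge r\}$. If $G=G+N$, we obtain (iii) from the identity $d_{\pi^{-1}(E')}=d_{E'}\circ\pi$.

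Conversely, on $G\cap\{d_E<r\}$ the function $d_E$ equals $d_C$, $r-d_C$ or $d_{E'}\circ\pi$, respectively. Each is of class $C^1$ there by Lemma 4. ∎

COROLLARY 16. *For the norm of Theorem 3, a bounded closed connected paraconvex set with connected complement is convex.*

For instance, a round circle in a separable Hilbert space of dimension at least three is $2$-paraconvex. For the new norm it is not paraconvex for any exponent, and neither is any other Jordan curve.

EXAMPLE (all three types occur). Let the norm be any uniformly convex and uniformly smooth one. The proof of Corollary 15 shows that the distance function is $C^1$ on the tube in cases (i) and (ii). For (iii), let $E'$ be a short closed arc of the unit circle of a two-dimensional quotient. A point close to $E'$ has a unique nearest point, which is either its radial projection or the nearby end of the arc. So $d_{E'}\circ\pi$ is of class $C^1$ on a tube around $\pi^{-1}(E')$. The complement of this set is connected, and neither the set nor its complement is convex. Thus cylinders cannot be omitted from Theorem 3(a).

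EXAMPLE (the exponent $q=2$ is excluded). Suppose $X$ is uniformly smooth, has convexity of power type $2$, and has dimension at least three. Let $E$ be an ellipse in a plane of $X$. Its unit Fréchet normals annihilate the tangent lines, so they satisfy $\langle x^*-y^*,x-y\rangle\ge-c\|x-y\|^2$. By [8, Thm. 2], the distance function to $E$ is $C^1$ on a tube. Its complement is connected and is not elementary. So the restriction $q>2$ in Theorem 3 is necessary.

**References**

[1] E. Asplund, *Averaged norms*, Israel J. Math. 5 (1967), 227–233.

[2] M. V. Balashov and G. E. Ivanov, *Weakly convex and proximally smooth sets in Banach spaces*, Izv. Math. 73 (2009), 455–499.

[3] F. Bernard, L. Thibault and N. Zlateva, *Characterizations of prox-regular sets in uniformly convex Banach spaces*, J. Convex Anal. 13 (2006), 525–559.

[4] F. H. Clarke, R. J. Stern and P. R. Wolenski, *Proximal smoothness and the lower-$C^2$ property*, J. Convex Anal. 2 (1995), 117–144.

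[5] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[6] H. Federer, *Curvature measures*, Trans. Amer. Math. Soc. 93 (1959), 418–491.

[7] P. Hartman and L. Nirenberg, *On spherical image maps whose Jacobians do not change sign*, Amer. J. Math. 81 (1959), 901–920.

[8] G. M. Ivanov, *Hypomonotonicity of the normal cone and proximal smoothness*, J. Convex Anal. 24 (2017); arXiv:1509.06795 (theorem numbers refer to this version).

[9] L. Jonker, *Hypersurfaces of nonnegative curvature in a Hilbert space*, Trans. Amer. Math. Soc. 169 (1972), 461–474.

[10] V. L. Klee, *Convex sets in linear spaces*, Duke Math. J. 18 (1951), 443–466.

[11] S. Kolasiński and M. Santilli, *Regularity of the distance function from arbitrary closed sets*, Math. Ann., doi:10.1007/s00208-022-02407-7; arXiv:2106.15955.

[12] H. V. Ngai and J.-P. Penot, *Paraconvex functions and paraconvex sets*, Studia Math. 184 (2008), 1–29.

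[13] A. V. Pogorelov, *Extrinsic Geometry of Convex Surfaces*, Transl. Math. Monogr. 35, Amer. Math. Soc., Providence, 1973.

[14] R. Sacksteder, *On hypersurfaces with no negative sectional curvatures*, Amer. J. Math. 82 (1960), 609–630.

[15] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge Univ. Press, Cambridge, 2014.

[16] L. P. Vlasov, *Approximative properties of sets in normed linear spaces*, Russian Math. Surveys 28 (1973), no. 6, 1–66.
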